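\documentclass[11pt]{article}
\usepackage[numbers, square]{natbib}
\usepackage{fullpage, parskip, booktabs}
\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Zcal}{\mathcal{Z}}

\begin{document}

\title{One Inequality Suffices for the Model Similarity Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test set can evaluate many more models when those models tend to err on the
same examples. Mania, Miller, Schmidt, Hardt, and Recht quantified this effect
by a generalization bound with two terms, which they derived from two different
concentration inequalities. We obtain both terms, with the original constants,
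from a one-line comparison of power series and Markov's inequality. The proof
quotes no concentration result and needs fewer hypotheses. Of the two confidence
intervals in the original theorem, the first follows as stated. The second is
missing a factor of two under a square root. We prove it with this factor
restored, and show by example that the printed version is false.
\end{abstract}

\section{Introduction}

Machine learning benchmarks stay in service for years, and a single test set may
score a vast number of models in that time. A union bound charges for each model
separately, even when most of them make nearly the same mistakes.
\citet{mania2019} measured this agreement on ImageNet and CIFAR-10 and proved
that it limits overfitting. Their main theorem charges the usual price only for
a few representative models. Every other model pays a price that shrinks as its
agreement with a representative grows.

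The two prices look different, since one is a sub-Gaussian tail and the other a
Poisson-type tail. In this note we show that the same short calculation gives
both.

\subsection{Our contributions}

Our main contribution is a simpler, self-contained proof of
\cite[Theorem~2]{mania2019}. We divide the allowed error unevenly, giving five
eighths to the representative and three eighths to the difference between a
model and its representative. With this division, one unoptimized exponential
moment bound is accurate enough for both parts. We no longer need Hoeffding's
inequality, the original three-point lemma, or the condition on population
errors in the original definition of a cover.

We also correct a constant. The last assertion of the theorem, as printed in
arXiv:1905.12580, uses a radius smaller by a factor $\sqrt2$ than its derivation
supports. No other argument can close this gap, because the printed interval can
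fail with probability arbitrarily close to one. This is the only respect in
which our statement is weaker than the printed one.

\subsection{Related work}

The theorem and the idea of a similarity cover are due to \citet{mania2019}.
They use a refined union bound, and remark that a triangle inequality can take
its place. We adopt that suggestion, and we follow them closely in passing from
the tail bound to confidence intervals. Covers in the disagreement metric appear
earlier in \cite{devroye1996, langford2002}, and separating a function into a
nearby representative and an increment is the first step of chaining
\cite{dudley1967}. \citet{hardt2021} discuss model similarity in a textbook
setting. We know of no later published proof of the theorem, and of no earlier
correction.

The exponential moment method is classical \cite{chernoff1952, hoeffding1963}.
Our Lemma~\ref{lem:tail} is a weakened form of the inequality of
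\citet{bennett1962}, and bounding higher powers by the square in the exponential
series is a familiar step in proofs of that inequality. We claim no novelty for
the lemma as an inequality. Our observation is that this weak form, which takes
a few lines to prove, yields the entire theorem.

\section{Problem setup}

The test set $S=(z_1,\dots,z_n)$ consists of independent draws from a
distribution $\Dcal$ on $\Zcal$. A \emph{query} is a measurable map
$q\colon\Zcal\to\{0,1\}$, such as the indicator that a classifier makes a
mistake. For a bounded measurable function $g$, write
\[
  \Delta(g)=\frac1n\sum_{i=1}^n g(z_i)-\EE_\Dcal[g].
\]
The map $\Delta$ is linear and vanishes on constants. We want to control
$\max_i|\Delta(q_i)|$ for a family $\Fcal=\{q_1,\dots,q_k\}$ chosen
independently of $S$. By conditioning on the family, we may regard it as fixed.
Throughout, $\delta\in(0,1)$ and logarithms are natural.

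\section{Non-adaptive classification}
\label{sec:main}

Suppose that a query $q$ rarely disagrees with a representative $c$. Since
$\Delta(q)=\Delta(c)+\Delta(q-c)$,
\begin{equation}
  \label{eq:split}
  |\Delta(q)|\ge\varepsilon
  \quad\Longrightarrow\quad
  |\Delta(c)|\ge\frac{5\varepsilon}{8}
  \quad\text{or}\quad
  |\Delta(q-c)|\ge\frac{3\varepsilon}{8}.
\end{equation}
The first alternative is shared by all queries with the same representative. The
second is unlikely because $\EE_\Dcal[(q-c)^2]$ equals the probability of
disagreement. This is the only property we need of a representative.

\begin{definition}
\label{def:cover}
A set $M$ of queries is an \emph{$\eta$-cover} of $\Fcal$ if each $q\in\Fcal$
has some $c\in M$ with $\PP(q(z)=c(z))\ge\eta$.
\end{definition}

The $\eta$ similarity covers of \cite{mania2019} must contain, for each $q$, one
such $c$ with $\EE_\Dcal[c]\le\EE_\Dcal[q]$ and one with
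$\EE_\Dcal[c]\ge\EE_\Dcal[q]$. Their minimal size is denoted by $N_\eta$. They
are in particular $\eta$-covers, so the following theorem applies with
$N=N_\eta$.

\begin{theorem}[\citet{mania2019}, with part (c) corrected]
\label{thm:main}
Let $\eta\in[0,1]$, and suppose that $\Fcal=\{q_1,\dots,q_k\}$ has an
$\eta$-cover of size $N$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$,
\begin{equation}
  \label{eq:main}
  \PP\Big(\max_i|\Delta(q_i)|\ge\varepsilon\Big)
  \le 2Ne^{-\frac{n\varepsilon^2}{2}}
  +2ke^{-\frac{n\varepsilon}{4}\log\left(1+\frac{\varepsilon}{4(1-\eta)}\right)},
\end{equation}
where the last term is read as zero if $\eta=1$.

\item[(b)] If $\eta\le1-2\log(4k/\delta)/n$, then with probability at least
$1-\delta$,
\[
  \max_i|\Delta(q_i)|\le\max\left\{\sqrt{\frac{2\log(4N/\delta)}{n}},\
  \sqrt{\frac{32(1-\eta)\log(4k/\delta)}{n}}\right\}.
\]

\item[(c)] If $\varepsilon=\sqrt{2\log((2N+1)/\delta)/n}$ and
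\begin{equation}
  \label{eq:eta}
  \eta\ge1-\frac{\varepsilon}{4\big(e^{2\varepsilon}(2k)^{4/(n\varepsilon)}-1\big)},
\end{equation}
then $\max_i|\Delta(q_i)|\le\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The original version of (b) also assumes
$\eta\le1-\sqrt{\log(4N_\eta/\delta)/(2n)}$, which turns out to be unnecessary.
The proof applies the next lemma to each alternative in \eqref{eq:split}.
Appendix~\ref{app:main} proves the lemma and the theorem in full.

\begin{lemma}
\label{lem:tail}
Let $g\colon\Zcal\to[-1,1]$ satisfy $\EE_\Dcal[g^2]\le v$. Then for all $t,u>0$,
\[
  \PP\big(|\Delta(g)|\ge t\big)\le2(1+u)^{-n(t-uv/2)}.
\]
\end{lemma}

With $p=1-\eta$, the two applications are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $g$ & $v$ & $t$ & $u$ & $t-uv/2$\\
\midrule
Representative & $2c-1$ & $1$ & $5\varepsilon/4$ & $\varepsilon$ & $3\varepsilon/4$\\
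Difference & $q-c$ & $p$ & $3\varepsilon/8$ & $\varepsilon/(4p)$ & $\varepsilon/4$\\
\bottomrule
\end{tabular}
\end{center}
The second row is read directly from the last term of \eqref{eq:main}. It shows
that the difference needs only $3\varepsilon/8$, which leaves $5\varepsilon/8$
for the representative. This extra room is what removes Hoeffding's inequality.
After an even split, the exponent per sample for the representative would be
$(\varepsilon-u/2)\log(1+u)$, which is below the required $\varepsilon^2/2$ for
every $u>0$.

\paragraph{Comparison with other proofs.}
The argument in \cite{mania2019} splits the error evenly and quotes the
Chernoff--Hoeffding bound for the representatives. For the differences it proves
a separate lemma on $\{-1,0,1\}$-valued variables, using an auxiliary exponent,
a change of variables, and Bernoulli's inequality. That lemma has a sign
condition, so the cover must be ordered by population error and each tail needs
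its own assignment of representatives.

The natural textbook alternative uses Hoeffding's inequality for the
representatives and Bennett's for the differences. It then converts Bennett's
exponent through the estimate $(1+x)\log(1+x)-x\ge\frac x2\log(1+x)$, as in
\cite[Corollary~5]{li2026}. Written out, this takes two different exponential
moment bounds, two optimizations, and a calculus lemma. Our proof takes one
exponential moment bound and no optimization. The only facts it uses without
proof are Markov's inequality, the exponential series, $1+y\le e^y$, and the
concavity of the logarithm.

\section{The constant in the last confidence interval}
\label{sec:constant}

Part (c) is printed in \cite{mania2019} with
$\varepsilon=\sqrt{\log((2N_\eta+1)/\delta)/n}$. The proof there bounds the
failure probability by $(2N_\eta+1)e^{-n\varepsilon^2/2}$. At the printed radius
this equals $\sqrt{(2N_\eta+1)\delta}$, which exceeds $\delta$. The next result
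shows that the statement itself has to change.

\begin{proposition}
\label{prop:false}
For any $\delta,\gamma\in(0,1)$ there are $\Dcal$, $\Fcal$, $\eta$, and $n$ such
that \eqref{eq:eta} holds for $\varepsilon=\sqrt{\log((2N_\eta+1)/\delta)/n}$,
and yet $\PP(\max_i|\Delta(q_i)|>\varepsilon)>\gamma$.
\end{proposition}

The example consists of many noisy copies of each of many fair coins. The
luckiest coin deviates by about $\varepsilon/\sqrt2$, and its luckiest copy adds
about $\varepsilon/3$, for a total above $\varepsilon$. The proof is in
Appendix~\ref{app:false}. It plays no part in the proof of
Theorem~\ref{thm:main}.

\section{Conclusions and future work}

The model similarity bound follows from one elementary tail estimate, applied to
the two pieces of an unevenly split deviation. Similarity enters only through
the second moment of $q-c$. We have kept the original constants wherever they
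are valid, and have not determined the smallest constant that can replace the
factor $2$ in the radius of part (c).

\appendix

\section{Proofs for Section \ref{sec:main}}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Put $\lambda=\log(1+u)$. For $|x|\le1$ and $j\ge2$ we have $x^j\le x^2$ and
$j!\ge2(j-1)!$, so
\[
  e^{\lambda x}\le1+\lambda x
  +\frac{\lambda x^2}{2}\sum_{j\ge2}\frac{\lambda^{j-1}}{(j-1)!}
  =1+\lambda\Big(x+\frac{ux^2}{2}\Big).
\]
Taking expectations and using $1+y\le e^y$ gives
$\EE_\Dcal[e^{\lambda g}]\le e^{\lambda(\EE_\Dcal[g]+uv/2)}$. By Markov's
inequality and independence,
\[
  \PP(\Delta(g)\ge t)
  \le e^{-n\lambda(\EE_\Dcal[g]+t)}\big(\EE_\Dcal[e^{\lambda g}]\big)^n
  \le(1+u)^{-n(t-uv/2)}.
\]
Add the same bound for $-g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $p=1-\eta$. Since the logarithm is concave and $\log2>2/3$,
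\begin{equation}
  \label{eq:chord}
  \log(1+u)\ge\tfrac23u\qquad\text{for }0\le u\le1.
\end{equation}

(a) We may assume $\varepsilon\le1$, since otherwise the event is empty. Fix an
$\eta$-cover $M$ of size $N$, and choose $c_i\in M$ with
$\EE_\Dcal[(q_i-c_i)^2]\le p$. For $c\in M$, apply Lemma~\ref{lem:tail} to
$2c-1$ with $v=1$ and $u=\varepsilon$, and then use \eqref{eq:chord}:
\[
  \PP\Big(|\Delta(c)|\ge\frac{5\varepsilon}{8}\Big)
  =\PP\Big(|\Delta(2c-1)|\ge\frac{5\varepsilon}{4}\Big)
  \le2(1+\varepsilon)^{-3n\varepsilon/4}
  \le2e^{-n\varepsilon^2/2}.
\]
Next apply the lemma to $q_i-c_i$ with $v=p$ and $u=\varepsilon/(4p)$:
\[
  \PP\Big(|\Delta(q_i-c_i)|\ge\frac{3\varepsilon}{8}\Big)
  \le2\Big(1+\frac{\varepsilon}{4p}\Big)^{-n\varepsilon/4}.
\]
(If $p=0$, then $q_i=c_i$ almost surely and this probability is zero.) By
\eqref{eq:split}, a union bound over these $N+k$ events gives \eqref{eq:main}.

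(b) Call the two entries of the maximum $\varepsilon_1$ and $\varepsilon_2$. At
$\varepsilon_1$, the first term of \eqref{eq:main} equals $\delta/2$. The
hypothesis says that $\varepsilon_2\le4p$, so by \eqref{eq:chord} the second
term at $\varepsilon_2$ is at most $2ke^{-n\varepsilon_2^2/(24p)}\le\delta/2$.
Both terms decrease in $\varepsilon$, so their sum at
$\max\{\varepsilon_1,\varepsilon_2\}$ is at most $\delta$.

(c) Condition \eqref{eq:eta} is equivalent to
\begin{equation}
  \label{eq:eta2}
  \frac{n\varepsilon}{4}\log\Big(1+\frac{\varepsilon}{4p}\Big)
  \ge\frac{n\varepsilon^2}{2}+\log(2k),
\end{equation}
with the left side infinite if $p=0$. Hence the right side of \eqref{eq:main} is
at most $(2N+1)e^{-n\varepsilon^2/2}=\delta$.
\end{proof}

\section{Proof for Section \ref{sec:constant}}
\label{app:false}

We use two standard facts. The first is the multivariate central limit theorem.
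The second is that the maximum of $m$ independent standard normal variables,
divided by $\sqrt{2\log m}$, tends to $1$ in probability as $m\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
For positive integers $N$ and $m$, set
\[
  x=\sqrt{\log\frac{2N+1}{\delta}},\qquad
  p=\frac{x^2}{18\log m},\qquad \eta=1-p,
\]
where $m\ge2$ is large enough that $p<1/4$. A data point consists of independent
bits $c_j\sim\mathrm{Bernoulli}(1/2)$ and $b_{j\ell}\sim\mathrm{Bernoulli}(p)$,
for $j\le N$ and $\ell\le m$. Let $\Fcal$ consist of the $k=Nm$ queries
$q_{j\ell}=(c_j+b_{j\ell})\bmod2$.

\emph{The covering number.} Every $c_j$ and every $q_{j\ell}$ has mean $1/2$,
and $\PP(q_{j\ell}=c_j)=\eta$. So $\{c_1,\dots,c_N\}$ is a cover in the sense of
\cite{mania2019}. Queries with different $j$ disagree with probability $1/2>2p$,
so they cannot share a representative. Thus $N_\eta=N$ and
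$\varepsilon=x/\sqrt n$.

\emph{The similarity condition.} As $n\to\infty$, the left side of
\eqref{eq:eta2} tends to $x^2/(16p)=\frac98\log m$. The right side equals
$x^2/2+\log(2N)+\log m$. Hence, for fixed $N$ and any sufficiently large $m$,
condition \eqref{eq:eta} holds for all sufficiently large $n$.

\emph{The deviation.} Each query has variance $1/4$. Two distinct queries have
covariance $(1/2-p)^2$ if they share the index $j$, and are independent
otherwise. Let $G_j$ and $G_{j\ell}$ be independent standard normal variables.
By the central limit theorem and continuity of the maximum, as $n\to\infty$ the
variable $\max_{j,\ell}\Delta(q_{j\ell})/\varepsilon$ converges in distribution
to
\[
  Y_{N,m}=\frac1x\max_{j\le N}
  \Big[\big(\tfrac12-p\big)G_j+\sqrt{p(1-p)}\,\max_{\ell\le m}G_{j\ell}\Big].
\]
As $m\to\infty$ with $N$ fixed, $p\to0$ while $\sqrt{2p\log m}=x/3$. So
$Y_{N,m}$ converges in probability to
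\[
  Y_N=\frac1{2x}\max_{j\le N}G_j+\frac13.
\]
As $N\to\infty$ we have $x^2/\log N\to1$, so $Y_N$ converges in probability to
$1/\sqrt2+1/3>1$.

Choose $N$ with $\PP(Y_N>1)>\gamma$. Since $(1,\infty)$ is open,
$\PP(Y_{N,m}>1)>\gamma$ for all large $m$. Fix such an $m$ that is also large
enough for the similarity condition. Then, for all large $n$, condition
\eqref{eq:eta} holds and
$\PP(\max_{j,\ell}\Delta(q_{j\ell})>\varepsilon)>\gamma$.
\end{proof}

\end{document}
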